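# Tractability of Planning over Chain Causal Graphs with a Given Domain Transition Graph Is Undecidable, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Much work on the complexity of planning looks for the line that separates tractable classes from intractable ones. We show that, unless P = NP, no algorithm can draw this line, even for chain causal graphs. A class is given by one finite domain transition graph, shared by all variables except a constant root, and initial and goal states are arbitrary. The domain size is fixed within a class but varies between classes. If P ≠ NP, then the set of graphs with tractable plan existence is $\Sigma^0_2$-complete, and for some graph plan existence is in NP but neither in P nor NP-hard. If a class may also specify which pairs of initial and goal values a variable can have, then every nontrivial language in PSPACE is polynomial-time equivalent to plan existence for some class.

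## 1. Introduction

A long line of research tries to determine which classes of planning problems are tractable. The motivation is partly practical, since tractable classes are the raw material of several heuristics (Helmert, 2006; Katz & Domshlak, 2008). The ideal outcome would be a theorem like the one for constraint satisfaction. There, every finite set of relations on a finite domain defines a problem that is either in P or NP-complete, and an algorithm tells which case applies (Bulatov, 2017; Zhuk, 2020).

Chain causal graphs are a natural place to look for such a theorem. Giménez and Jonsson (2009) proved that plan existence is NP-hard for the class $\mathbb{C}_n^5$ of chain problems with domains of size at most 5. Tractability therefore requires restrictions on the operators, and on a chain the operators are described completely by the domain transition graphs (DTGs). When discussing smaller domains, they suggested that an algorithm might come from examining the finitely many possible DTGs and their combinations. This raises a general question: *which DTGs make planning over chains tractable?*

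We show that this question has no effective answer unless P = NP, even when only one DTG is used. Let $\mathrm{Plan}(\Delta)$ be plan existence for chains in which every variable after the root has the DTG $\Delta$. Let $\mathrm{SAT}_f$ be satisfiability for circuits of size $N$ with at most $f(N)$ inputs. Our main construction takes any nondecreasing, polynomial-time computable function $f(N)\le N$ and produces a DTG $\Delta_f$ such that $\mathrm{Plan}(\Delta_f)$ is polynomial-time equivalent to $\mathrm{SAT}_f$. Table 1 lists this result, its consequences, and two variants.

| A class is given by | Result | Assumption | Theorem |
|---|---|---|---|
| One DTG | Every such $\mathrm{SAT}_f$ occurs | None | 4.9 |
| One DTG | Some class is NP-intermediate | P ≠ NP | 5.2 |
| One DTG | Tractability is $\Sigma^0_2$-complete | P ≠ NP | 5.2 |
| One DTG and the permitted pairs of initial and goal values | Every nontrivial PSPACE language occurs | None | 6.3 |
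| One DTG, from which operators may be deleted | No algorithm separates bounded from NP-complete classes | None | A.1 |

Table 1: Summary of results. A problem "occurs" if it is polynomial-time equivalent to plan existence for some class. A class is "bounded" if each variable can change only a constant number of times.

In particular, if P ≠ NP, no recursively enumerable collection of tractable DTGs contains them all, and the same is true of intractable DTGs. Our DTGs are large. For undecidability their size must be unbounded, since there are only finitely many DTGs of each size.

The difficult part is the upper bound. A hardness proof only has to analyze the problems that its reduction produces. We must analyze every problem in the class, including those in which a planner is free to skip values of a variable. No choice of operators can forbid skipping. Our solution is to reward it so generously that the rest of the chain becomes trivial.

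Section 2 reviews earlier work and Section 3 fixes notation. Section 4 constructs $\Delta_f$, and Section 5 derives undecidability and the failure of dichotomy. Section 6 treats restricted initial and goal values, and Section 7 discusses what remains open. Classes closed under deletion of operators appear in Appendix A.

## 2. Related Work

Early complexity maps of planning were based on syntactic restrictions (Bylander, 1994; Bäckström & Nebel, 1995) and on the structure of DTGs (Jonsson & Bäckström, 1998). Domshlak and Dinitz (2001) introduced chain problems and showed that their plans can be exponentially long. Chains of binary variables are tractable (Brafman & Domshlak, 2003), while acyclic causal graphs in general are PSPACE-complete (Jonsson, Jonsson, & Lööw, 2014).

The closest results concern classes defined by infinite sets of causal graphs. Chen and Giménez (2010) proved, under an assumption from parameterized complexity, that such a class is tractable exactly when its connected components have bounded size. They also noted that NP-intermediate classes exist. Bäckström and Jonsson (2013) gave conditional examples with components of polylogarithmic size. In these results the intermediate behavior is built into the infinite set of graphs. The non-dichotomies of Bodirsky and Grohe (2008) for constraint satisfaction likewise rely on infinite objects. Our classes are each given by one finite graph and contain chains of every length.

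Several of our tools are borrowed. From Giménez and Jonsson (2009) we take the use of alternating goals to force a message through a chain, and the idea of letting a variable guess what its successor needs. The latter also appears for one-way cellular automata (Dyer, 1980). The counters of Section 6 follow the exponential examples of Domshlak and Dinitz (2001). Limited nondeterminism goes back to Kintala and Fischer (1980), and Section 5 uses the delayed diagonalization of Ladner (1975). Our encodings of Turing machines by local rules are standard.

## 3. Notation

We write $[i..n]$ for $\{i,\ldots,n\}$, and $\bar p$ for $1-p$. Two decision problems are *equivalent* if each reduces to the other by a polynomial-time many-one reduction.

A planning problem consists of finite-domain variables, an initial state $\mathsf{init}$, a partial state $\mathsf{goal}$, and operators $\langle pre;post\rangle$. A *partial plan* is a sequence of operators that can be applied in turn starting from $\mathsf{init}$. It is a *plan* if the resulting state satisfies $\mathsf{goal}$.

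**Definition 3.1.** A *template* is a pair $\Delta=(D,E)$, where $D$ is a finite set of values and $E$ is a nonempty set of triples $(l,x,y)\in D^3$ with $x\neq y$. Such a triple is an edge from $x$ to $y$ with label $l$. A problem belongs to $\mathbb{C}(\Delta)$ if, for some $n$, its variables are $v_0,\ldots,v_n$, all with domain $D$, and its operators are
$$\langle v_{i-1}=l,\ v_i=x;\ v_i=y\rangle\qquad\text{for } i\in[1..n] \text{ and } (l,x,y)\in E.$$
For $\Gamma\subseteq D\times(D\cup\{*\})$, the subclass $\mathbb{C}(\Delta,\Gamma)$ requires $(\mathsf{init}(v_i),\mathsf{goal}(v_i))\in\Gamma$ for every $i$, where $*$ stands for an undefined goal. Plan existence for these classes is denoted $\mathrm{Plan}(\Delta)$ and $\mathrm{Plan}(\Delta,\Gamma)$.

Thus $v_0$ is constant, every other variable has DTG $\Delta$, and the causal graph is a directed path.

Operators for later variables never affect earlier ones. We can therefore restrict a plan to a *prefix* $v_0,\ldots,v_j$. We can also build a plan one variable at a time, by inserting operators for $v_{j+1}$ into a plan for this prefix.

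In our templates each value has a *phase* in $\{0,1\}$.

**Definition 3.2.** Position $i\in[1..n]$ *holds a token* if $v_{i-1}$ and $v_i$ have different phases. Variable $v_i$ is a *relay* if it can change phase only when position $i$ holds a token. A *loss* at $i$ is a phase change of $v_{i-1}$ made while position $i$ holds a token. For a given partial plan,

- $c_i$ is the number of phase changes of $v_i$, so that $c_0=0$;
- $\ell_i$ is the number of losses at $i$;
- $d_i,e_i\in\{0,1\}$ indicate whether position $i$ holds a token at the beginning and at the end, respectively.

We also write $s_i=d_1+\cdots+d_i$.

**Lemma 3.3.** *If $v_i$ is a relay, then*
$$c_{i-1}+d_i=c_i+2\ell_i+e_i.$$
*Moreover, when $v_i$ makes its $t$-th phase change, $v_{i-1}$ has made $t-d_i+2\ell$ phase changes, where $\ell$ is the number of losses at $i$ so far.*

*Proof.* Counting the initial one, $d_i+c_{i-1}-\ell_i$ tokens appear at position $i$. Of these, $c_i+\ell_i$ disappear and $e_i$ remain. For the second claim, apply the identity to the part of the plan that precedes the $t$-th phase change of $v_i$. That part ends with a token at $i$. □

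A phase change of a relay is said to *pass* a token. We say that $v_i$ passes $c$ tokens *eagerly* if we insert its $c$ phase changes immediately after the first $c$ tokens appear, an initial token being passed at the very start. There are enough tokens for this if $c\le c_{i-1}+d_i$. If also $c\ge c_{i-1}+d_i-1$, there is no loss at $i$.

## 4. $\mathrm{Plan}(\Delta_f)$ Is Equivalent to $\mathrm{SAT}_f$

**Definition 4.1.** A *budget function* is a nondecreasing function $f:\mathbb{N}\to\mathbb{N}$ with $f(N)\le N$ that is computable in time polynomial in $N$. The language $\mathrm{SAT}_f$ consists of the binary strings $x$ that encode a satisfiable Boolean circuit with at most $f(|x|)$ inputs.

Circuits may contain constants and may be padded with unused gates. A circuit $x$ has at most $|x|$ inputs, so $\mathrm{SAT}_f$ is NP-complete for $f(N)=N$. It is in P when $f$ is bounded, and it is always in NP.

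Fix a budget function $f$. We first define a nondeterministic one-tape Turing machine $M_f$. A tape symbol is a marker $\vdash$ or $\dashv$, or has three tracks called *input*, *guess* and *work*. The first two tracks hold $0$, $1$ or a blank. Each transition moves the head by one cell, and the machine halts if it would leave its finite tape. Whenever it is in state $q_0$, it begins a *round*:

1. Move left to the nearest $\vdash$. Then move right to the next $\dashv$, erasing the work track, and halt if another $\vdash$ comes first. The cells from $\vdash$ to $\dashv$ form the *segment*. The rest of the round stays in the segment and halts if it runs out of space.
2. Let $x$ and $y$ be the strings of nonblank symbols on the input and guess tracks of the segment. Halt unless $x$ encodes a circuit with $k\le f(|x|)$ inputs.
3. If $|y|<k$, go to the first cell whose guess track is blank and make a *guess step*: write either $0$ or $1$ on that track, move left, and enter $q_0$.
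4. Otherwise evaluate $x$ on the first $k$ bits of $y$. If the result is true, erase the guess and work tracks and stop on $\dashv$ in the accepting state $q_1$. If it is false, halt.

All auxiliary computation is done on the work track. Guess steps are the only nondeterministic transitions.

A *letter* is a tape symbol tagged with $\rightarrow$, with $\leftarrow$, or with a state of $M_f$. In the last case it is a *head letter*. A word is *consistent* if, in each pair of adjacent letters, the first is tagged $\rightarrow$ or the second is tagged $\leftarrow$. A consistent word thus consists of right arrows, then at most one head letter, then left arrows. If it has a head letter, it describes a configuration of $M_f$.

For letters $\alpha,\beta$ we define a set $G(\alpha,\beta)$ of pairs of letters:

- If $\alpha=(\sigma,q)$, $\beta=(\sigma',\leftarrow)$ and $M_f$ moves right on $(q,\sigma)$, it contains $((\hat\sigma,\rightarrow),(\sigma',\hat q))$ for each such transition, where $\hat\sigma$ is the symbol written and $\hat q$ the new state.
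- If $\alpha=(\sigma',\rightarrow)$, $\beta=(\sigma,q)$ and $M_f$ moves left on $(q,\sigma)$, it contains $((\sigma',\hat q),(\hat\sigma,\leftarrow))$ for each such transition.
- In all other cases it contains only $(\alpha,\beta)$.

Applying $G$ to two adjacent letters of a consistent word either does nothing or carries out one step of $M_f$. The word remains consistent.

The template $\Delta_f$ has *ordinary* values $(p,a,b,\mu)$ and *free* values $(p,\top)$. Here $p$ is the phase, $a$ and $b$ are letters, and $\mu\in\{0,1\}$. An ordinary value is *marked* if $\mu=1$.

**Definition 4.2.** The *word* of a sequence $x_0,\ldots,x_j$ of ordinary values is $a(x_0)\cdots a(x_j)$, with $b(x_{i-1})$ inserted before $a(x_i)$ whenever $x_{i-1}$ and $x_i$ have different phases. A pair $(l,x)$ of values is *bad* if

1. $l$ or $x$ is free, or
2. both are ordinary, they have the same phase, and $x$ is marked, or
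3. both are ordinary and the word of the sequence $l,x$ is not consistent.

Position $i$ is bad in a state if the values of $v_{i-1}$ and $v_i$ form a bad pair.

Table 2 lists the edges of $\Delta_f$. Only types (1) and (4) change the phase, so $v_1,\ldots,v_n$ are all relays.

| Ref. | Label | From | To | Qualifier |
|---|---|---|---|---|
| (1) | $(p,a',b',\mu')$ | $(\bar p,a,b,\mu)$ | $(p,\alpha,\beta,0)$ | $(\alpha,\beta)\in G(b',a)$ |
| (2) | any of phase $\bar p$ | $(p,a,b,\mu)$ | $(p,a,b,\bar\mu)$ | |
| (3) | $l$ | $x=(p,a,b,\mu)$ | $(p,\top)$ | $(l,x)$ is bad |
| (4) | any of phase $p$ | $(\bar p,\top)$ | $(p,\top)$ | |
| (5) | any | $(p,\top)$ | $(p,a,b,\mu)$ | |

Table 2: The edges of $\Delta_f$.

### 4.1 Intuition

Each variable stores one letter, and each token carries another. When a token moves past a variable, their two letters are rewritten by $G$. A stream of tokens therefore drives a computation of $M_f$, although information only travels down the chain.

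We want the guess steps to be the only choices that matter, and there are two obstacles. First, a planner may choose which tokens to lose, which could supply far more nondeterminism than $f$ allows. Marks remove this obstacle. A variable that is about to lose a token can mark itself, and after the loss its position is bad. It can then become free, and so can every later variable. From there on only the number of tokens matters. It is thus enough to know where along the chain the first loss occurs.

Second, the initial state is arbitrary. If it contains several heads, some position is bad and the same argument applies. If it contains one head in a meaningless configuration, we rely on $M_f$, which checks its budget again after every guess.

### 4.2 Formal Proof

Lemmas 4.3 and 4.4 describe what happens in the absence of losses, and Lemma 4.6 reduces the general case to this one. Lemmas 4.7 and 4.8 give the two reductions.

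**Lemma 4.3.** *A run of $M_f$ from any configuration on a tape of $N$ cells contains at most $f(N)+1$ guess steps.*

*Proof.* After the first guess step the machine is in state $q_0$, so it either halts or finds a segment. A later guess step leaves the head in this segment and alters neither the markers nor $x$. All later rounds therefore find the same segment. Each later guess step lengthens $y$ by one symbol and is made only if $|y|<f(|x|)\le f(N)$. The guess track is erased only in Step 4, after which there are no guess steps. □

For a problem in $\mathbb{C}(\Delta_f)$, let $j_0\in[0..n]$ be the largest index such that no position in $[1..j_0]$ is bad initially. A partial plan for the prefix $v_0,\ldots,v_j$ is *lossless* if $\ell_1=\cdots=\ell_j=0$.

**Lemma 4.4.** *Let $j\in[1..j_0]$, and consider a lossless partial plan for $v_0,\ldots,v_j$. No position in $[1..j]$ ever becomes bad, and all operators have type (1) or (2). Type (2) leaves the word of the prefix unchanged. Type (1) applies $G$ to two adjacent letters of the word and, if the operator is for $v_j$, then deletes the last letter.*

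*Proof.* We use induction on the length of the partial plan. While no position is bad, all values are ordinary and the word is consistent. Types (3), (4) and (5) are then inapplicable.

An operator of type (2) for $v_i$ changes only a mark, and does so while position $i$ holds a token. It therefore creates no bad position.

Now consider an operator of type (1) for $v_i$. Position $i$ holds a token, so $b(v_{i-1})$ and $a(v_i)$ are adjacent in the word. If $i<j$, position $i+1$ holds no token, because there is no loss. Afterwards there is a token at $i+1$ and none at $i$, so these two letters have been replaced by $\alpha,\beta$. If $i=j$, they have been replaced by $\alpha$ alone. In both cases the word stays consistent. Position $i$ is the only one that gave up a token, and $v_i$ is now unmarked. Hence no position is bad. □

Consequently, the machine steps carried out by such a partial plan form a run of $M_f$ from the initial word. If that word has no head letter, no steps are carried out.

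**Definition 4.5.** The *demands* $r_n,\ldots,r_1$ are defined in this order, starting from $r_{n+1}=d_{n+1}=0$. The demand $r_i$ is the least integer $r\ge\max(0,r_{i+1}-d_{i+1})$ such that, if $v_i$ has a goal, $r$ phase changes lead from its initial phase to its goal phase.

By Lemma 3.3 we have $c_i\ge c_{i+1}-d_{i+1}$. Descending induction then shows that every plan satisfies $c_i\ge r_i$.

**Lemma 4.6.** *A problem in $\mathbb{C}(\Delta_f)$ is solvable if and only if, for some $j\in[0..j_0]$, there is a lossless plan for $v_0,\ldots,v_j$ such that one of the following holds:*

*(a) $j=n$;*

*(b) $j=j_0<n$ and $c_j+d_{j+1}\ge r_{j+1}$;*

*(c) $j<j_0$ and $c_j+d_{j+1}\ge r_{j+1}+2$.*

*Proof.* ⇒: Given a plan, take the largest $j\le j_0$ with $\ell_1=\cdots=\ell_j=0$, and restrict the plan to this prefix. If $j<n$, Lemma 3.3 gives $c_j+d_{j+1}\ge r_{j+1}+2\ell_{j+1}$. If $j<j_0$, then $\ell_{j+1}\ge1$.

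⇐: Case (a) is immediate. In Case (b), position $j+1$ is bad initially. In Case (c), $v_{j+1}$ is ordinary and $c_j+d_{j+1}\ge2$. When position $j+1$ first holds a token, mark $v_{j+1}$ unless it is already marked. After the next phase change of $v_j$ the position is bad. It holds no token, and $v_j$ has $c_j+d_{j+1}-2$ phase changes left.

In both cases, once position $j+1$ is bad, use type (3) to make $v_{j+1},\ldots,v_n$ free in this order, skipping those that are free already. None of these variables has changed phase yet. From this state on, let each $v_i$ with $i>j$ pass $r_i$ tokens eagerly, using type (4). There are enough tokens for $v_{j+1}$ by hypothesis, and for each later variable because $r_i\le r_{i-1}+d_i$. Each variable with a goal ends in its goal phase. If its goal is an ordinary value, one operator of type (5) achieves it. □

**Lemma 4.7.** *$\mathrm{Plan}(\Delta_f)$ reduces to $\mathrm{SAT}_f$.*

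*Proof.* Let $P$ have variables $v_0,\ldots,v_n$, and put $g=f(2n+1)+1$. We may assume that the goal of $v_0$, if defined, holds initially. We describe a deterministic polynomial-time test on $P$ and a string $y\in\{0,1\}^g$. The test will succeed for some $y$ if and only if $P$ is solvable.

*The test.* Attach a counter to each head letter, with value $0$ in the initial state. An application of $G$ preserves the counter, except in a guess step. A guess step with counter $u<g$ writes the bit $y_{u+1}$ and increments the counter. With counter $g$, it writes $0$. This turns $G$ into a function $G_y$.

We define values $Q_i^t$ for $i\in[0..j_0]$ and $t\in[0..s_i]$. Let $Q_i^0=\mathsf{init}(v_i)$. For $t\ge1$, let $Q_i^t$ result from $Q_i^{t-1}$ by the edge of type (1) with label $Q_{i-1}^{t-d_i}$ that $G_y$ selects. These two values have different phases, so the edge exists. The table has $O(n^2)$ entries.

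For $j\le j_0$, call a sequence $c_0=0,c_1,\ldots,c_j$ of nonnegative integers a *staircase* if, for each $i\in[1..j]$,

- the number $e_i=c_{i-1}+d_i-c_i$ is $0$ or $1$, and
- the goal of $v_i$, if defined, equals $Q_i^{c_i}$ apart from counters and the mark, and is unmarked if $e_i=0$.

Each condition involves only $c_{i-1}$ and $c_i$. Dynamic programming therefore finds all pairs $(j,c_j)$ at which a staircase can end. The test succeeds if one of them satisfies (a), (b) or (c) of Lemma 4.6.

*If the test succeeds, $P$ is solvable.* Given a staircase, let each $v_i$ in turn pass $c_i$ tokens eagerly, taking the values $Q_i^1,\ldots,Q_i^{c_i}$ without their counters. There are no losses, and by Lemma 3.3 each of these operators finds the label it needs. At the end, adjust the marks with type (2) wherever $e_i=1$. Where $e_i=0$, the variable is unmarked by Lemma 4.4. This is a lossless plan for the prefix, so Lemma 4.6 applies.

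*If $P$ is solvable, the test succeeds for some $y$.* Take a lossless plan as in Lemma 4.6. If $j=0$, any $y$ will do. Otherwise the word has at most $2n+1$ letters, so by Lemmas 4.3 and 4.4 the plan carries out at most $g$ guess steps. Let $y$ list the guessed bits in order, padded with zeros.

Let the counter of the head letter in the word record the number of guess steps made so far. Every operator of type (1) then acts according to $G_y$. By Lemma 3.3, the $t$-th phase change of $v_i$ reads the value that $v_{i-1}$ has after $t-d_i$ phase changes. By induction along the plan, it produces $Q_i^t$. No position of the prefix is bad at the end, so the numbers $c_i$ form a staircase and the test succeeds.

*The circuit.* For a given $P$, convert the test in polynomial time into a circuit with inputs $y$. Take the disjunction of the two copies obtained by fixing the last bit of $y$. The result has $f(2n+1)$ inputs. Pad it to length at least $2n+1$. Since $f$ is nondecreasing, it belongs to $\mathrm{SAT}_f$ if and only if $P$ is solvable. □

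**Lemma 4.8.** *$\mathrm{SAT}_f$ reduces to $\mathrm{Plan}(\Delta_f)$. In the resulting problems every variable has a goal. Each solvable one has a lossless plan that uses only types (1) and (4) and changes every variable except $v_0$.*

*Proof.* Given $x$, form a segment of $m$ cells with $x$ on the input track and all other tracks blank. Place the head on $\dashv$ in state $q_0$. We can choose $m$ and $T$ polynomial in $|x|$ so that every run has enough space and takes at most $T$ steps. Some run then reaches $q_1$ if and only if $x\in\mathrm{SAT}_f$.

Let $N$ be the least even number greater than $m+2T$. Let $w=w_0\cdots w_{2N}$ be the consistent word that has this segment at indices $[N-m+1..N]$ and blanks elsewhere. Let $w^*$ be the same word with $q_1$ in place of $q_0$, and let $w_{2N+1}$ be any letter. The variables are $v_0,\ldots,v_{2N-1}$, with
$$
\begin{aligned}
\mathsf{init}(v_i)&=(i\bmod2,\,w_{2i},\,w_{2i+1},\,0), & \mathsf{goal}(v_i)&=(0,\,w^*_i,\,w^*_{i+1},\,0), & i&\in[0..N],\\
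\mathsf{init}(v_{N+i})&=(0,\top), & \mathsf{goal}(v_{N+i})&=(i\bmod2,\top), & i&\in[1..N-1].
\end{aligned}
$$
Initially the tokens are at positions $1,\ldots,N$, and the word of $v_0,\ldots,v_N$ is $w$. We have $j_0=N$, and $r_{N+i}=N-i$ for $i\in[0..N-1]$.

Suppose there is a plan. Then $c_N\ge N$, while Lemma 3.3 gives $c_N=N-\sum_{i=1}^{N}(2\ell_i+e_i)$. The plan is therefore lossless on $v_0,\ldots,v_N$. By Lemma 4.4 it carries out a run of $M_f$ from $w$. The goal of $v_N$ shows that this run reaches $q_1$, so $x\in\mathrm{SAT}_f$.

Conversely, fix an accepting run. For $t=1,\ldots,N$, let *sweep* $t$ apply operators of type (1) to $v_N,v_{N-1},\ldots,v_t$ in this order, making the guesses of the accepting run. Before sweep $t$, the tokens of the prefix are at positions $t,\ldots,N$, so the prefix suffers no loss. The operator for $v_i$ acts on the letters with indices $2i-t$ and $2i-t+1$. Sweep $t$ thus treats every pair of indices $(k,k+1)$ with $k\equiv t \pmod 2$ and $t\le k\le 2N-t$.

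Any two consecutive sweeps among the first $2T$ treat all adjacent pairs in the segment. They therefore advance the run by at least one step, unless it has finished. From the end of sweep $2T$ on, the word is a prefix of $w^*$.

The last operator for $v_i$ occurs in sweep $i$, acts on indices $i$ and $i+1$, and results in phase $0$. If $i>2T$, it writes $w^*_i$ and $w^*_{i+1}$. The same holds if $i\le2T$, since both indices then lie to the left of the segment. Finally, let each $v_{N+i}$ pass $N-i$ tokens eagerly, using type (4). This achieves the remaining goals without a loss. □

**Theorem 4.9.** *For every budget function $f$, the problems $\mathrm{Plan}(\Delta_f)$ and $\mathrm{SAT}_f$ are equivalent. This remains true if goals are required to be total states. The template $\Delta_f$ can be computed from a polynomial-time program for $f$.*

*Proof.* The first two claims follow from Lemmas 4.7 and 4.8. The machine $M_f$, and hence Table 2, is obtained effectively from the program. □

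### 4.3 Example

Let $f(N)=\min(N,\lfloor\log_2(N+1)\rfloor^2)$. Then $\mathrm{SAT}_f$, and hence $\mathrm{Plan}(\Delta_f)$, can be decided in quasi-polynomial time. On the other hand, a 3-CNF formula with $k$ variables can be padded to an instance of $\mathrm{SAT}_f$ of length $2^{O(\sqrt k)}$.

If $\mathrm{Plan}(\Delta_f)$ were either NP-hard or in P, then 3-SAT would be solvable in time $2^{O(\sqrt k)}$. Under the exponential time hypothesis (Impagliazzo & Paturi, 2001), this explicit template is therefore NP-intermediate.

## 5. Tractability Is Undecidable Unless P = NP

We now choose $f$ by diagonalization. Let $W_e$ be the $e$-th recursively enumerable set. Recall that $\Sigma^0_2$ consists of the sets that can be defined by a prefix $\exists\forall$ followed by a decidable condition. The set $\{e: W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete under computable many-one reductions (Soare, 1987).

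**Lemma 5.1.** *Assume P ≠ NP. From $e$ one can compute a polynomial-time program for a budget function $f$ with the following properties. If $W_e$ is finite, then $\mathrm{SAT}_f$ is in P. If $W_e$ is infinite, then $\mathrm{SAT}_f$ is neither in P nor NP-hard, even under polynomial-time Turing reductions.*

*Proof.* Let $A_1,A_2,\ldots$ be an effective list of all polynomially clocked deterministic oracle machines. The construction goes through stages $1,2,\ldots$, each with a search task:

- Stage $2k-1$ searches for a string on which $A_k$, with the empty oracle, disagrees with $\mathrm{SAT}_f$.
- Stage $2k$ searches for $k$ distinct elements of $W_e$, and for a string on which $A_k$, with oracle $\mathrm{SAT}_f$, disagrees with SAT.

Set $f(0)=0$ and begin in Stage 1. To define $f(N)$, run the search of the current stage from scratch for $N$ steps. The search tries strings in order, decides satisfiability by brute force, and treats $f(0),\ldots,f(N-1)$ as an oracle. It gives up if it needs another value of $f$. If it succeeds, move to the next stage. Then set $f(N)=N$ if the current stage is odd, and $f(N)=f(N-1)$ if it is even. This defines a budget function.

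A successful search uses finitely many steps and finitely many values of $f$. A stage therefore lasts forever only if what it searches for does not exist.

Suppose Stage $2k-1$ lasts forever. Then $f(N)=N$ for all large $N$, so $\mathrm{SAT}_f$ is NP-complete. It is also decided by $A_k$, which contradicts P ≠ NP.

Suppose Stage $2k$ lasts forever. Then $f$ is bounded and $\mathrm{SAT}_f$ is in P. Hence $A_k$ with this oracle does disagree with SAT somewhere, and it follows that $|W_e|<k$.

If $W_e$ is finite, some even stage must last forever, so $\mathrm{SAT}_f$ is in P. If $W_e$ is infinite, every stage ends. In that case no $A_k$ decides $\mathrm{SAT}_f$, and no $A_k$ reduces SAT to it. □

**Theorem 5.2.** *Assume P ≠ NP.*

1. *There is a template $\Delta$ such that $\mathrm{Plan}(\Delta)$ is in NP but is neither in P nor NP-hard.*
2. *The set of templates $\Delta$ for which $\mathrm{Plan}(\Delta)$ is in P is $\Sigma^0_2$-complete. In particular, neither this set nor its complement is recursively enumerable.*

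*Proof.* Map $e$ to $\Delta_f$, where $f$ is given by Lemma 5.1. By Theorem 4.9 this map is computable, and $\mathrm{Plan}(\Delta_f)$ is equivalent to $\mathrm{SAT}_f$. Any $e$ with $W_e$ infinite proves Part 1.

The same map proves $\Sigma^0_2$-hardness, since $\mathrm{Plan}(\Delta_f)$ is in P exactly when $W_e$ is finite. For membership, note that $\mathrm{Plan}(\Delta)$ is in P if and only if there exists $k$ such that $A_k$, with the empty oracle, agrees with exhaustive search on every instance. □

## 6. $\mathrm{Plan}(\Delta,\Gamma)$ Captures Every Nontrivial Language in PSPACE

In the reductions of Giménez and Jonsson (2009), the initial and goal values of a variable are determined by its role. The classes $\mathbb{C}(\Delta,\Gamma)$ express restrictions of this kind.

Let $A\subseteq\{0,1\}^*$ be a language in PSPACE that is *nontrivial*, meaning that neither it nor its complement is empty. Padding preserves equivalence, so we may assume that $A$ excludes the empty string and is decided by a deterministic Turing machine that stays on its input cells.

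Writing this machine as a local rule gives a finite alphabet $Z\supseteq\{0,1,\#,\mathsf{yes}\}$, a function $\rho:Z^3\to Z$, and an integer $K\ge2$ with the following property. For $x\in\{0,1\}^m$ with $m\geq 1$, define
$$z_j^0=x_j,\qquad z_0^t=z_{m+1}^t=\#,\qquad z_j^{t+1}=\rho(z_{j-1}^t,z_j^t,z_{j+1}^t)\qquad(j\in[1..m]).$$
Then, for every $t\ge K^m$, we have $z_m^t=\mathsf{yes}$ if and only if $x\in A$.

The domain of the template $\Delta_A$ consists of a special value $\omega$, of phase 0, and seven disjoint *sorts*:

- Sort $S$ has one value, of phase 1.
- Sort $U$ has values $u_0,\ldots,u_3$, where $u_k$ has phase $k\bmod2$.
- Sorts $L$ and $T$ each have free values $(p,\top)$ and *records* $(p,z,o,g,\delta,\kappa)$. Here $p$ is the phase, $z,o,g\in Z$, $\delta\in[0..K-1]$ and $\kappa\in\{0,1\}$. Sort $L$ also has a value $\mathsf{wait}$ of phase 0.
- Sort $R$ has values $(p,\alpha)$, with phase $p$ and $\alpha\in\{0,1\}$.
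- Sort $H$ has values $h_0,\ldots,h_3$, where $h_k$ has phase $\lfloor k/2\rfloor$.
- Sort $F$ has values $\mathsf{off}$ and $\mathsf{on}$, both of phase 0.

An ordered pair of sorts is *legal* if its members occur consecutively in some word of the form $SU^+LT^+RH^+F$. Every value $x\ne\omega$ has an edge to $\omega$ with label $l$ whenever $l=\omega$ or the sorts of $l$ and $x$ form an illegal pair. There are edges from $\omega$ to every other value, with every label. All remaining edges stay within a sort and are listed in Table 3.

| Sort | Label | From | To | Qualifier |
|---|---|---|---|---|
| $U$ | phase 1 | $u_k$ | $u_{k+1}$ | $k\in\{0,1\}$ |
| $U$ | phase 0 | $u_k$ | $u_{(k+1)\bmod4}$ | $k\in\{2,3\}$ |
| $L$ | phase $p$ | record of phase $\bar p$ | $(p,\#,\#,g,0,1)$ | any $g$ |
| $L$ | phase 1 | record of phase 0 | $\mathsf{wait}$ | |
| $L$ | phase 0 | $\mathsf{wait}$ | $(0,\top)$ | |
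| $T$ | $(p,z',o',g',\delta',\kappa')$ | $(\bar p,z,o,g,\delta,\kappa)$ | $(p,\rho(o',z,\hat g),z,\hat g,\hat\delta,\hat\kappa)$ | $g'=z$, any $\hat g$, $\hat\delta+K\hat\kappa=\delta+\kappa'$ |
| $T$ | free | record of phase $p$ | $(p,\top)$ | |
| $L,T$ | phase $p$ | $(\bar p,\top)$ | $(p,\top)$ | |
| $R$ | $(p,z',o',\#,\delta',\kappa')$ | $(\bar p,\alpha)$ | $(p,\hat\alpha)$ | $\hat\alpha=1$ if $z'=\mathsf{yes}$ and $\kappa'=1$, else $\hat\alpha=\alpha$ |
| $R$ | free | $(p,0)$ | $(p,1)$ | |
| $R$ | $(p,\top)$ | $(\bar p,\alpha)$ | $(p,\alpha)$ | |
| $H$ | phase $(k+1)\bmod2$ | $h_k$ | $h_{(k+1)\bmod4}$ | |
| $F$ | phase 1 | $\mathsf{off}$ | $\mathsf{on}$ | |

Table 3: The edges of $\Delta_A$ within each sort.

The set $\Gamma_A$ permits eight kinds of variables, named after their sorts. Variables of kind $S$, $U$, $L$, $T_0$, $T_1$ and $H$ have no goal. They start in the value of sort $S$, in $u_0$, in $(0,\#,\#,\#,0,1)$, in $(0,0,\#,\#,0,0)$, in $(0,1,\#,\#,0,0)$ and in $h_0$, respectively. A variable of kind $R$ must go from $(0,0)$ to $(0,1)$, and one of kind $F$ from $\mathsf{off}$ to $\mathsf{on}$. A problem is thus a word over these eight kinds. We abbreviate $T_{x_1}\cdots T_{x_m}$ by $T_x$.

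### 6.1 Intuition

Each $U$ doubles the number of phase changes, and each $H$ halves it. Every token that crosses the block $T_x$ performs one step of $\rho$. A record holds the current symbol $z$, the previous symbol $o$, and a guess $g$ of the successor's symbol, which the successor verifies.

If the doublers supply too few tokens, the problem is unsolvable. If they supply too many, $L$ can afford a loss and free the whole block. The computation therefore matters only when supply and demand are equal.

Even then, a computation that is cut short might answer a harder question than membership in $A$. To prevent this, the digits $\delta$ and carries $\kappa$ form a clock that hides the result until $K^m$ steps have passed.

### 6.2 Formal Proof

**Lemma 6.1.** *A problem in $\mathbb{C}(\Delta_A,\Gamma_A)$ is solvable if and only if its longest prefix without an illegal pair of consecutive sorts is solvable. No variable of this prefix can leave its sort.*

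*Proof.* The second claim follows by induction along the prefix, since $v_0$ is constant. The first variable after the prefix can move to $\omega$ in the initial state, and all later variables can follow. Each of them can then move directly to its goal. □

**Lemma 6.2.** *Let $a\ge1$ and $|x|=m\ge1$. The problem $SU^aLT_xRH^b$ is solvable for every $b\ge0$. For $b\ge1$, the problem $SU^aLT_xRH^bF$ is solvable if and only if*

- *$a>b$, or*
- *$a=b$, $K^m\le2^a$ and $x\in A$.*

*Proof.* The first $U$ can change phase twice. Each later $U$ can change phase at most twice after each phase change of its predecessor, and never before the first one. The last $U$ therefore makes at most $2^a$ phase changes, and it can attain this number.

A variable $H$ whose predecessor makes $c$ phase changes can make $c$ moves and no more. These amount to $\lfloor c/2\rfloor$ phase changes. Hence the goal of $F$ can be achieved exactly when $R$ makes at least $2^b$ phase changes.

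The variables of the block $LT_xR$ are relays, and their positions hold no tokens initially. By Lemma 3.3, $R$ makes at most $2^a$ phase changes. The problem with $F$ is therefore unsolvable if $a<b$.

The variable $L$ can use the first two phase changes of its predecessor to reach $(0,\top)$ through $\mathsf{wait}$. All variables $T$ can then become free, and $R$ can move to $(0,1)$. Afterwards the block can pass any even number of tokens up to $2^a-2$, which leaves $R$ at its goal. This solves the problem without $F$. It also solves the problem with $F$ if $a>b\ge1$, since then $2^a-2\ge2^b$.

Now let $a=b$, and consider a plan for the problem with $F$. By Lemma 3.3, every variable of the block makes exactly $2^a$ phase changes, with no loss and no token left at its position. If $L$ entered $\mathsf{wait}$, the token then at its position would either be lost or stay there. So $L$ does not enter $\mathsf{wait}$, and no free value appears. Again by Lemma 3.3, the $t$-th change of each variable in $T_xR$ reads the value produced by the $t$-th change of its predecessor.

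We claim that after $t$ changes the $j$-th variable of sort $T$ has $z=z_j^t$. This holds for $t=0$. Suppose it holds for $t-1$ and all $j$. In its $t$-th change the variable reads $o'=z_{j-1}^{t-1}$. The guess it makes must be $z_{j+1}^{t-1}$, since otherwise its successor could not make a $t$-th change. Its new symbol is therefore $z_j^t$, as claimed.

The variable $L$ always supplies the carry 1. After $t$ changes, the digits $\delta$ thus represent $t\bmod K^m$ in base $K$, least significant digit first. The last carry is 1 exactly when $K^m$ divides $t$. Hence $R$ reaches $\alpha=1$ if and only if $z_m^t=\mathsf{yes}$ for some positive multiple $t\le2^a$ of $K^m$. This is equivalent to $K^m\le2^a$ and $x\in A$.

Conversely, if these conditions hold, passing all $2^a$ tokens eagerly with the correct guesses yields a plan. □

**Theorem 6.3.** *For every nontrivial language $A$ in PSPACE, there are a template $\Delta$ and a set $\Gamma$ such that $\mathrm{Plan}(\Delta,\Gamma)$ is equivalent to $A$.*

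*Proof.* Take $\Delta_A$ and $\Gamma_A$. To reduce $A$ to planning, map a nonempty string $x$ to $SU^aLT_xRH^aF$ with $a=K|x|$, and apply Lemma 6.2. Map the empty string to an unsolvable problem.

For the other direction, replace the problem by the prefix of Lemma 6.1. If this prefix does not start with $S$, all its initial values have phase 0 and none is free. No operator is applicable, so it is solvable exactly when it has no goals. If it starts with $S$ and contains no $R$, it has no goals and is solvable.

Every remaining prefix is covered by Lemma 6.2. In polynomial time we therefore either find the answer or find a string $x$ such that the answer is yes exactly when $x\in A$. In the first case we output a fixed member or nonmember of $A$, and in the second we output $x$. □

For example, there are classes of chain problems whose plan existence is coNP-complete, PP-complete, complete for any given level of the polynomial hierarchy, or equivalent to graph isomorphism.

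The set $\Gamma$ cannot be dropped from Theorem 6.3, unless every unary language in PSPACE belongs to $\Pi_2^p$. The argument follows Karp and Lipton (1980).

**Proposition 6.4.** *If a language $A\subseteq\{1\}^*$ is equivalent to $\mathrm{Plan}(\Delta)$ for some template $\Delta$, then $A\in\Pi_2^p$.*

*Proof.* Since it reduces to a unary language, $\mathrm{Plan}(\Delta)$ has circuits of polynomial size. Any state may serve as an initial state. For each problem, the states from which the goal is unreachable are therefore recognized by a circuit of polynomial size.

A problem is thus unsolvable if and only if some circuit of polynomial size accepts a set of states that contains $\mathsf{init}$, contains no goal state, and is closed under the operators. This is a $\Sigma_2^p$ condition. Hence $\mathrm{Plan}(\Delta)$ is in $\Pi_2^p$, and so is $A$. □

## 7. Discussion

A chain of identical finite variables is among the most rigid structures that a planning problem can have. Yet, unless P = NP, classes of this form admit neither a dichotomy nor a decidable criterion for tractability. The same holds for any formalism for describing classes of planning problems into which the classes $\mathbb{C}(\Delta)$ can be effectively translated. Sufficient conditions for tractability remain useful, but no effective list of them can be complete.

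Our templates are far larger than the domains of size 3 and 4 discussed by Giménez and Jonsson (2009), and we make no claim about those sizes. Theorem 5.2 does show that, if P ≠ NP, a case analysis of all DTGs with $k$ values must meet NP-intermediate cases once $k$ is large enough. It would be interesting to know how small such a $k$ can be.

Many restrictions used in planning are preserved when operators are deleted. Appendix A shows that undecidability survives for classes of this kind, again unless P = NP. Our intermediate classes, however, depend on the edges that reward a loss. We do not know whether a dichotomy holds when each variable may use an arbitrary subgraph of the template.

## Appendix A. Undecidability Survives the Deletion of Operators

A *tile set* $\tau$ is a finite set of unit squares with colored sides. Tiles are not rotated, and two adjacent tiles *fit* if their common side has the same color in both. It is undecidable whether a tile set tiles the plane (Berger, 1966). By compactness, a tile set that does not tile the plane fails to tile some $k\times k$ square.

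**Theorem A.1.** *From a tile set $\tau$ one can compute a template $\Delta_\tau$ with the following properties.*

1. *If $\tau$ tiles the plane, then $\mathrm{Plan}(\Delta_\tau)$ is NP-complete.*
2. *Otherwise there is a constant $B$ such that no partial plan for a problem in $\mathbb{C}(\Delta_\tau)$ changes a variable more than $B$ times. Plan existence and cost-optimal planning then take polynomial time.*

*Both statements remain true for the class of problems obtained from $\mathbb{C}(\Delta_\tau)$ by deleting arbitrary operators. No algorithm distinguishes the two cases.*

*Proof.* Let $\Delta^0=(D,E^0)$ be the template $\Delta_f$ for $f(N)=N$, restricted to edges of types (1) and (4). The reduction of Lemma 4.8 remains correct for $\Delta^0$.

The values of $\Delta_\tau$ are pairs $(x,\theta)$ with $x\in D$ and $\theta\in\tau\cup\{\mathsf{start},\mathsf{stop}\}$. Such a pair has the phase of $x$. There is an edge from $(x,\theta)$ to $(y,\theta')$ with label $(l,\lambda)$ if

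- $(l,x,y)\in E^0$, $\theta\ne\mathsf{stop}$ and $\theta'\ne\mathsf{start}$;
- $\theta'$ fits above $\theta$, whenever both are tiles; and
- $\theta'$ fits to the right of $\lambda$, whenever both are tiles.

Every edge changes the phase, and $v_1,\ldots,v_n$ are relays. Lemma 3.3 gives $c_i\le i$, so plan existence is in NP, with or without deleted operators.

*Part 1.* Take a problem produced by Lemma 4.8. Pair all initial values and the goal of $v_0$ with $\mathsf{start}$, and all other goals with $\mathsf{stop}$. A plan for the new problem projects to a plan for the old one.

Conversely, take the lossless plan of Lemma 4.8 and a tiling $\Theta:\mathbb{Z}^2\to\tau$. Pair the result of the $t$-th change of $v_i$ with $\Theta(i,t-s_i)$, or with $\mathsf{stop}$ if it is the last change. By Lemma 3.3, this change reads the value of $v_{i-1}$ after $t-d_i$ changes. If that value carries a tile, the tile is $\Theta(i-1,t-s_i)$. All required edges therefore exist, which proves NP-hardness.

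*Part 2.* Suppose $\tau$ tiles no $k\times k$ square. In a given partial plan, let $v_i$ be a variable with the largest number $W$ of changes. We may assume $W>k$, so that $i>k$. Put $J=[i-k+1..i]$. Summing Lemma 3.3 over $J$ and using $c_{i-k}\le W$, we obtain $\sum_{j\in J}\ell_j\le k/2$.

For $t\in[k..W]$, we trace the $t$-th change of $v_i$ backwards through $J$. Put $\pi_i(t)=t$. Let $\pi_{j-1}(t)$ be the number of changes that $v_{j-1}$ has made when $v_j$ makes change number $\pi_j(t)$. By Lemma 3.3, for each $j\in J$ the function $\pi_j$ is strictly increasing and satisfies $\pi_j(t)\ge t-(i-j)\ge1$.

For $t<W$, the value of $v_j$ after $\pi_j(t)$ changes is therefore neither its first nor its last, so it carries a tile. These $k$ tiles form *row* $t$, and they fit horizontally.

Row $t+1$ fits above row $t$ if $\pi_j(t+1)=\pi_j(t)+1$ for all $j\in J$. Otherwise, since this equality holds for $j=i$, it holds for some $j$ and fails for $j-1$. By Lemma 3.3 there is then a loss at $j$ between changes $\pi_j(t)$ and $\pi_j(t)+1$ of $v_j$. Different values of $t$ give different losses.

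The $W-k$ rows thus split into at most $k/2+1$ correctly tiled blocks, each with fewer than $k$ rows. It follows that $W\le k^2+k$, and we take $B=k^2+k$. Deleting operators cannot invalidate this bound.

Each variable now has a constant number of possible operator sequences. One sequence per variable can be combined into a partial plan exactly when the labels of each sequence occur in order, with repetitions allowed, among the values visited by the preceding variable. Dynamic programming along the chain therefore finds a cheapest plan in polynomial time, as in factored planning (Brafman & Domshlak, 2006).

The last claim follows from Berger's theorem. □
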